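# SLICEWISE SUPREMA AND THE EXTREME POINTS OF DUAL BALLS

Claude

*Autonomous unpublished manuscript*

Simons considered the real Banach spaces whose norm is the slicewise supremum of every convex set of linear functionals of which it is the pointwise supremum. He observed that the dual ball of such a space is the norm-closed convex hull of its extreme points, and asked whether exposed points would suffice. We show that, for every nonzero Banach space $X$, there is a space with Simons's property in whose dual ball each extreme point lies in an affinely isomorphic copy of the dual ball of $X$. This leads to a space with the property whose dual ball has no exposed point, and no extreme point that remains extreme in the third dual. The least density of a counterexample to Simons's question is exactly the continuum. A second construction shows that exposed points can be absent even under the Mazur intersection property. We also give a negative answer to his question on norming hyperplanes.

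## 1. Introduction

All Banach spaces are real and nonzero. We write $E_1$, $E_1^*,\dots$ for the closed unit balls of $E$, $E^*,\dots$, $\operatorname{dens}E$ for the density character of $E$, and $\mathfrak c:=2^{\aleph_0}$. A *slice* of $E_1^*$ is a set
$$S(z,\alpha):=\{x^*\in E_1^*:\ \langle x^*,z\rangle>\|z\|-\alpha\}\qquad(z\in E^{**},\ \alpha>0).$$
It is a *weak\* slice* if $z\in E$.

In [12], Simons expressed regularisations of convex functions as *slicewise suprema* of subtangents. A function $g$ is the slicewise supremum of a family of its minorants if the following holds for every proper concave function $b$ that is bounded above and has bounded domain: if the hypograph of $b$ is at positive distance from the epigraph of $g$, then it is at positive distance from the epigraph of some member of the family.

The last part of [12] treats the case $g=\|\ \|$. Call $\Omega\subset E^*$ *norming* if $\sup\langle x,\Omega\rangle=\|x\|$ for all $x\in E$. We say that $E$ has *property* (S) if its norm is the slicewise supremum of every convex norming set. By [12, Theorem 17 and (18.4)], each of the following is equivalent to (S):
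$$\text{every convex norming set is norm-dense in }E_1^*;\tag{0.1}$$
$$\text{every slice of }E_1^*\text{ contains a weak* slice.}\tag{0.2}$$
Reflexive spaces and $c_0$ have (S), while $c$ and $\ell^1$ do not. As Simons observed, (S) implies that
$$E_1^*\text{ is the norm-closed convex hull of its extreme points.}\tag{0.3}$$
Among the questions left open in [12, Remark 18] are these two.

**Question A.** Does (S) imply (0.3) with "exposed" in place of "extreme"?

**Question B.** If (S) fails, must there be a *norming hyperplane*, that is, a nonzero $z\in E^{**}$ such that $E_1^*\cap\ker z$ is norming?

We shall answer both in the negative. Our main result, Theorem 7, shows more: if a kind of extreme point is inherited by affine copies and is missing from some dual ball, then it is missing from the dual ball of a space with (S).

Question A allows exposure by any element of $E^{**}$, so it is not enough to make the norm of $E$ nowhere differentiable.

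**Example 1.** The norm $\|x\|_\infty+\limsup_n|x_n|$ on $\ell^\infty$ is nowhere Gâteaux differentiable (see [10, Example 1.21]). Its dual ball is the sum of the unit balls of the spaces of measures on $\beta\mathbb N$ and on $\beta\mathbb N\setminus\mathbb N$. For each $p\in\beta\mathbb N\setminus\mathbb N$, the functional $\mu\mapsto\mu(\{p\})$ exposes this ball at $2\delta_p$.

## 2. Exposed points and preserved extreme points

A point $p\in E_1^*$ is *exposed* if some $z\in E^{**}$ attains its supremum over $E_1^*$ at $p$ and nowhere else. It is a *preserved extreme point* if it is extreme in $E_1^{***}$. Strongly exposed, denting and strongly extreme points are all preserved (see [8]).

A *copy of $X_1^*$ in $E_1^*$* is a subset of $E_1^*$ of the form $y+J(X_1^*)$, where $J:X^*\to E^*$ is a weak\*-continuous linear isomorphic embedding.

**Lemma 2.** *Let $y+J(X_1^*)$ be a copy of $X_1^*$ in $E_1^*$, and let $q\in X_1^*$. If $y+Jq$ is an exposed point, or a preserved extreme point, of $E_1^*$, then $q$ is a point of the same kind in $X_1^*$.*

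**Proof:** If $z$ exposes $y+Jq$ then $z\circ J$ exposes $q$. For the other assertion, $J^{**}$ is injective, and $y+J^{**}(X_1^{***})\subset E_1^{***}$ by Goldstine's theorem. ∎

## 3. The Mazur intersection property

$E$ has the *Mazur intersection property* if every bounded closed convex subset of $E$ is an intersection of closed balls. Giles, Gregory and Sims [4, Theorem 2.1] proved that this holds exactly when the weak\* denting points of $E_1^*$ (those lying in weak\* slices of arbitrarily small diameter) are norm-dense in the unit sphere of $E^*$. Every slice is relatively norm-open and meets the sphere, so the Mazur intersection property implies (0.2).

**Lemma 3.** *If every norm neighbourhood of every point of the unit sphere of $E^*$ contains a weak\* slice, then $E$ has the Mazur intersection property.*

**Proof:** For each $k$, the union of the weak\* slices of diameter less than $1/k$ meets the sphere in a norm-dense, relatively open set. By Baire's theorem, the weak\* denting points are dense in the sphere. ∎

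## 4. Slicewise suprema and the extreme points of dual balls

The closest earlier result that we know is that of Jiménez Sevilla and Moreno [7]: every Banach space embeds isometrically in a space with the Mazur intersection property (see also the survey [6]). Thus a space with (S) need not be Asplund. Their dual norms, however, are locally uniformly rotund at a dense set of points, so their dual balls have many exposed points. Schachermayer, Sersouri and Werner [11] showed that a space without the Radon–Nikodým property has an equivalent ball with no preserved extreme point. Here we need a dual ball, and it must satisfy (0.2).

In Theorem 6 we construct a dual ball of cardinality $\mathfrak c$ with no exposed point and no preserved extreme point. In Theorem 7 we construct, for any $X$, a space with (S) in which copies of $X_1^*$ cover the extreme points of the dual ball. Corollary 8 combines the two. Theorem 7 has no analogue for the Mazur intersection property, which forces denting points to exist, but Theorem 10 shows that exposed points can still be removed. Theorem 12 gives the matching lower bound for the density, and Theorem 15 determines which spaces can be renormed to be counterexamples to Question B. No axioms beyond ZFC are used.

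Several of our tools have precedents. We take from [7] the idea of marking many functionals by separate coordinates. Our trees are variants of Kurepa's tree of bounded well-ordered sets of rationals (see [13]). Argyros and Mercourakis [1] used trees without uncountable chains to build spaces with poor differentiability properties. The auxiliary norm in Theorem 7 is of the type used for stopping time spaces [3]. The map $\Psi$ in Lemma 9 is delta-convex in the sense of [14].

## 5. Results

Throughout this section, $\kappa$ is an infinite cardinal with $\kappa^{\aleph_0}=\kappa$, for instance $\mathfrak c$. A Banach space of density at most $\kappa$ then has cardinality at most $\kappa$.

Let $\Lambda$ be a nonempty set and $\sigma:\Lambda\to(0,\infty)$. Let $T=T(\Lambda,\sigma)$ be the set of transfinite sequences $t=(t(\nu))_{\nu<\ell(t)}$ in $\Lambda$, including the empty sequence, such that
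$$\sigma(t):=\sum_{\nu<\ell(t)}\sigma(t(\nu))<\infty .$$
We write $s\preceq t$ if $s$ is an initial segment of $t$, $t|\nu$ for the initial segment of length $\nu$, and $t^\frown\lambda$ for $t$ followed by $\lambda$. An *antichain* is a set of pairwise incomparable elements. Each $\ell(t)$ is countable, so $\operatorname{card}T\leqslant\kappa$ if $\operatorname{card}\Lambda\leqslant\kappa$.

**Lemma 4.** *Let $R\subset T$. If there is a finite bound for the sizes of the antichains in $R$, then $R$ is countable.*

**Proof:** Since $\sigma$ is strictly increasing on $T$, it maps any chain injectively onto a well-ordered set of reals. Hence chains are countable.

Let $A$ be an antichain in $R$ of largest size. Every element of $R$ is comparable with some $s\in A$. The predecessors of $s$ form a chain. So do the successors of $s$ in $R$, for otherwise we could replace $s$ in $A$ by two of them. Thus $R$ is a finite union of chains. ∎

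Now let $P$ be a weak\*-compact subset of a dual space, with $0\in P$, and let $\pi:\Lambda\to P$. For $t\in T$ and $v\in P$, define $a_{t,v}:T\to P$ by
$$a_{t,v}(t|\nu):=\pi(t(\nu))\quad(\nu<\ell(t)),\qquad a_{t,v}(t):=v,\qquad a_{t,v}:=0\ \text{ elsewhere.}$$

**Lemma 5.** *Let $(t_i,v_i)$ be a universal net in $T\times P$ with $\lim\sigma(t_i)<\infty$. Then there exist $t\in T$ and $v\in P$ such that $\sigma(t)\leqslant\lim\sigma(t_i)$ and $a_{t_i,v_i}\to a_{t,v}$ pointwise in the weak\* topology. Further, for all $s\in T$ of successor length,*
$$s\preceq t\iff s\preceq t_i\text{ eventually.}\tag{5.1}$$

**Proof:** The set $\Sigma:=\{s\in T: s\preceq t_i\text{ eventually}\}$ is a chain that is closed under taking initial segments. Let $t$ be its union. Then $\sigma(t)=\sup\sigma(\Sigma)\leqslant\lim\sigma(t_i)$, and (5.1) holds.

If $\nu<\ell(t)$ then $t|(\nu+1)\in\Sigma$, so eventually $a_{t_i,v_i}(t|\nu)=\pi(t(\nu))$. If $s\not\preceq t$ then, by universality, eventually $s\not\preceq t_i$, and so $a_{t_i,v_i}(s)=0$. Finally, $a_{t_i,v_i}(t)$ converges to some $v\in P$ by compactness. ∎

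We shall obtain Banach spaces as follows. Let $X$ be a Banach space, and let $U\subset(X^*)^T$ be convex, symmetric and compact for pointwise weak\* convergence. Suppose that, for each $t$, $\{y(t):y\in U\}$ is a norm neighbourhood of $0$. Complete the space of finitely supported functions $x:T\to X$ in the norm
$$\max_{y\in U}\sum_t\langle x(t),y(t)\rangle.$$
By the bipolar theorem, the dual ball of the completion is $U$. On bounded sets, its weak\* topology is that of pointwise weak\* convergence. We call this completion *the space with dual ball $U$*.

**Theorem 6.** *There is a Banach space $X_0$ with $\operatorname{card}X_0^*=\mathfrak c$ whose dual ball has no exposed point and no preserved extreme point.*

**Proof:** Let $\Lambda:=\{\pm(1+1/n):n\geqslant1\}$ and $\sigma(\pm(1+1/n)):=1/n^2$. Let $P:=[-1,1]\cup\Lambda$, and let $\pi$ be the inclusion. Put
$$L:=\{\theta a_{t,r}:\ t\in T,\ |r|\leqslant1,\ |\theta|\leqslant e^{-\sigma(t)}\}\subset[-2,2]^T .$$

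We first show that $L$ is compact. Take a universal net of parameters $(\theta_i,t_i,r_i)$, and let $\theta:=\lim\theta_i$. If $\theta=0$ then $\theta_ia_{t_i,r_i}\to0\in L$. Otherwise Lemma 5 gives $\theta_ia_{t_i,r_i}\to\theta a_{t,r}$, with $|\theta|\leqslant e^{-\sigma(t)}$ and $r\in P$. The points of $\Lambda$ are isolated in $P$. So if $r\in\Lambda$, then eventually $a_{t_i,r_i}(t)=r$, that is, $t^\frown r\preceq t_i$. This contradicts (5.1). Hence $|r|\leqslant1$, and the limit is in $L$.

Let $U$ be the closed convex hull of $L$ in $\mathbb R^T$, and let $X_0$ be the space with dual ball $U$. For every antichain $A$,
$$\sum_{s\in A}|y(s)|\leqslant2\qquad(y\in U),\tag{6.1}$$
since this holds on $L$. Lemma 4, applied to the sets $\{s:|y(s)|>1/k\}$, shows that each $y\in U$ has countable support. Thus $\operatorname{card}X_0^*=\mathfrak c$.

Let $p$ be an extreme point of $U$. By Milman's theorem $p\in L$. After a change of sign if necessary, extremality forces $p=\theta a_{t,r}$ with $\theta=e^{-\sigma(t)}$ and $r=\pm1$. Write $d_s$ for the indicator function of $\{s\}$, and put
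$$v:=\theta r\,d_t,\qquad t_n:=t^\frown\bigl(r(1+1/n)\bigr),\qquad w_n:=e^{-\sigma(t_n)}d_{t_n},$$
$$p_n:=e^{-\sigma(t_n)}a_{t_n,0}=e^{-1/n^2}(p+v/n).$$
The points $p-v$, $p_n$ and $p_n\pm w_n$ all belong to $L$.

Suppose that $z\in X_0^{**}$ attains its supremum over $U$ at $p$. The inequality $\langle p_n,z\rangle\leqslant\langle p,z\rangle$ gives
$$\langle v,z\rangle\leqslant n\bigl(e^{1/n^2}-1\bigr)\langle p,z\rangle\longrightarrow0 .$$
So $z$ also attains its supremum at $p-v\neq p$. Thus $p$ is not exposed.

Let $w$ be a weak\* cluster point of $(w_n)$ in $X_0^{***}$. Since $p_n\to p$ in norm, $\|p\pm w\|\leqslant1$. The $t_n$ form an antichain so, by (6.1), $y\mapsto\sum_ny(t_n)$ is a bounded functional on $X_0^*$. Its value at $w_n$ tends to $\theta>0$. Hence $w\neq0$, and $p$ is not preserved. ∎

**Theorem 7.** *Let $X$ be a Banach space with $\operatorname{dens}X^*\leqslant\kappa=\kappa^{\aleph_0}$. Then there is a Banach space $E$ with property* (S) *and $\operatorname{dens}E\leqslant\kappa$ such that every extreme point of $E_1^*$ lies in a copy $y+J(X_1^*)$ of $X_1^*$ in $E_1^*$. The copies can be chosen so that $\|q\|/6\leqslant\|Jq\|\leqslant\|q\|$ for all $q\in X^*$.*

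**Proof:** Fix unit vectors $x_0\in X$ and $q_0\in X^*$ with $\langle x_0,q_0\rangle=1$, and let $P:=\frac12(q_0+X_1^*)$. Then $0,q_0\in P\subset X_1^*$ and $\langle x_0,P\rangle=[0,1]$. Let
$$\Lambda:=P\times(0,1]\times\kappa,$$
with $\pi$ and $\sigma$ the first and second coordinates. For $y:T\to X^*$, put
$$|y|:=\sup\Bigl\{\Bigl(\sum_{s\in A}\|y(s)\|^2\Bigr)^{1/2}:\ A\text{ a finite antichain}\Bigr\}.$$
The set $U:=\{y:|y|\leqslant1\}$ is compact for pointwise weak\* convergence, and contains every $a_{t,v}$. Let $E$ be the space with dual ball $U$. We shall renorm it.

By Lemma 4, each element of $E^*$ has countable support. Hence $\operatorname{dens}E\leqslant\operatorname{card}E^*\leqslant\kappa$. Choose a map $\iota\mapsto b_\iota$ of $\kappa$ onto $U$ that takes each value uncountably often. Let $U_\emptyset:=U$. For $t\neq\emptyset$ let $U_t:=\{b_\iota\}$, where $\iota$ is the third coordinate of $t(0)$. Define
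$$M_t:=\{\theta b+(1+\theta)a_{t,v}:\ b\in U_t,\ v\in P,\ 0\leqslant\theta\leqslant1-\sigma(t)\},\qquad M:=\bigcup_{t\in T}M_t .$$
Each $M_t$ is convex, since $U_t$ and $P$ are convex and $v\mapsto a_{t,v}$ is affine. Also $U\subset M_\emptyset$ and $M\subset3U$.

The set $M$ is weak\*-compact. Indeed, along a universal net of parameters $(t_i,v_i,b_i,\theta_i)$ we have $\theta_i\to\theta$ and $b_i\to b\in U$. By Lemma 5, $a_{t_i,v_i}\to a_{t,v}$ with $\theta\leqslant1-\sigma(t)$. If $t\neq\emptyset$ then eventually $t_i(0)=t(0)$, so $b\in U_t$ in every case.

We next prove that
$$\text{the norm and weak* closures of }\operatorname{co}M\text{ coincide.}\tag{7.1}$$
Let $N\geqslant1$, and consider a finite convex combination
$$y=\sum_k\lambda_ky_k,\qquad y_k=\theta_kb'_k+(1+\theta_k)a_{t_k,v_k}\in M_{t_k}.$$
Call a set of indices *heavy* if the corresponding $\lambda_k$ have sum at least $1/N$.

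We assign to each $k$ a node $s_k\preceq t_k$, in rounds. Suppose that the set of unassigned indices is heavy. Each heavy set $F$ of unassigned indices determines a node, namely the longest common initial segment of $\{t_k:k\in F\}$. Let $s$ be maximal among these finitely many nodes, and put $s_k:=s$ for every unassigned $k$ with $s\preceq t_k$. After at most $N$ rounds, the set of unassigned indices is not heavy. For these remaining indices put $s_k:=\emptyset$.

For $r\in T$, let $F_r:=\{k:s_k\prec r\preceq t_k\}$ and $m(r):=\sum_{k\in F_r}\lambda_k$. We claim that $m(r)<1/N$. Otherwise, just before its first member was assigned, $F_r$ was a heavy set of unassigned indices. The node that it determines extends $r$, and so properly extends the node chosen in that round. This contradicts maximality. We also have $\sum_{r\in A}m(r)\leqslant1$ for every antichain $A$, since the sets $F_r$ $(r\in A)$ are disjoint.

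Obtain $y_k'$ from $y_k$ by changing the values of $a_{t_k,v_k}$ to $0$ at all nodes $r\succ s_k$. Since $U_{t_k}\subset U_{s_k}$ and $\sigma(s_k)\leqslant\sigma(t_k)$, we have $y_k'\in M_{s_k}$. The sets $M_s$ are convex, so $y':=\sum_k\lambda_ky_k'$ belongs to the set $M^{(N)}$ of convex combinations of $N+1$ points of $M$. Further, $\|(y-y')(r)\|\leqslant2m(r)$ for all $r$, and so $|y-y'|^2\leqslant4/N$. Thus
$$\operatorname{co}M\subset M^{(N)}+2N^{-1/2}U .$$
The right-hand side is weak\*-compact, so it contains the weak\* closure of $\operatorname{co}M$. Letting $N\to\infty$ gives (7.1).

Let $C$ be the closure in (7.1), and let $B:=\operatorname{co}(C\cup-C)$. Then $B$ is weak\*-compact and $U\subset B\subset3U$. From now on $E$ carries the equivalent norm $\|\ \|$ whose dual ball is $B$.

By Milman's theorem, every extreme point of $B$ is, up to sign, of the form $\theta b+(1+\theta)a_{t,v}\in M_t$. Letting $v$ range over $P$ gives a copy of $X_1^*$ through this point. Here $Jq$ is the function equal to $\frac12(1+\theta)q$ at $t$ and to $0$ elsewhere. The bounds on $J$ follow from $|y|/3\leqslant\|y\|\leqslant|y|$.

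It remains to prove (0.2). Let $z\in E^{**}$ and $\alpha>0$. By (7.1), $B$ is the norm-closed convex hull of $M\cup-M$. Replacing $z$ by $-z$ if necessary, we may suppose that $S(z,\alpha)$ contains a point
$$y_0=\theta_0b+(1+\theta_0)a_{t,v}\in M_t .$$
If $\theta_0=0$ then $y_0\in U$, and we can represent $y_0$ instead with $t=\emptyset$, $v=0$, $b=y_0$ and $\theta_0=1$. So we may suppose that $\theta_0>0$ and, after decreasing $\theta_0$ slightly, that $\theta_0<1-\sigma(t)$.

The nodes
$$t':=t^\frown\bigl(v,\ 1-\sigma(t)-\theta_0,\ \iota\bigr),\qquad\text{where }b_\iota=b,$$
form an uncountable antichain. Let $Y_{t'}$ be the space of those $y\in E^*$ that are supported by $\{s:s\succeq t'\}$. Disjointly supported functions satisfy $|\sum_jy_j|^2\leqslant\sum_j|y_j|^2$. Hence the norms of the restrictions of $z$ to the spaces $Y_{t'}$ are square-summable. We can therefore fix $t'$ such that $z$ vanishes on $Y_{t'}$ and also $b(t')=0$.

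Let $x\in E$ be equal to $x_0$ at $t'$ and to $0$ elsewhere. Since $\sigma(t')=1-\theta_0$, the point $\theta_0b+(1+\theta_0)a_{t',q_0}$ is in $M$, and so $\|x\|\geqslant1+\theta_0$. We claim that
$$\langle y_0-y,z\rangle\leqslant\frac{2\|z\|}{\theta_0}\bigl(1+\theta_0-\langle x,y\rangle\bigr)\qquad(y\in B).\tag{7.2}$$
Both sides are affine and norm-continuous in $y$, so it suffices to consider $y\in M\cup-M$.

*Case 1.* $y\in M_s$ for some $s\succeq t'$. Then $y=\theta b+(1+\theta)a_{s,v'}$, where $\theta\leqslant\theta_0$ and $a_{s,v'}-a_{t,v}\in Y_{t'}$. Hence
$$\langle y_0-y,z\rangle=(\theta_0-\theta)\langle b+a_{t,v},z\rangle\leqslant2\|z\|(\theta_0-\theta).$$
Since $\langle x,y\rangle\leqslant1+\theta$ and $\theta_0\leqslant1$, (7.2) follows.

*Case 2.* $y\in M_s$ for some $s\not\succeq t'$, or $y\in-M$. In the first situation $a_{s,v'}(t')=0$ for all $v'$, and in the second we use $\langle x_0,P\rangle\subset[0,1]$. In both, $\langle x,y\rangle\leqslant1$. The right-hand side of (7.2) is then at least $2\|z\|$, and (7.2) follows.

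By (7.2), $\langle y,z\rangle\geqslant\langle y_0,z\rangle-2\|z\|\beta/\theta_0$ for all $y\in S(x,\beta)$. Thus $S(x,\beta)\subset S(z,\alpha)$ when $\beta$ is small enough. ∎

**Corollary 8.** *There is a Banach space with property* (S) *and density at most $\mathfrak c$ whose dual ball has no exposed point and no preserved extreme point.*

**Proof:** Apply Theorem 7 with $X:=X_0$ and $\kappa:=\mathfrak c$, and use Theorem 6 and Lemma 2. ∎

We turn to the Mazur intersection property. Let $\operatorname{dens}X^*\leqslant\kappa$ and $\Gamma:=\mathbb N\times X_1\times\kappa$, where $\mathbb N=\{1,2,\dots\}$. We call the first coordinate of $\gamma\in\Gamma$ its *level*, and write $x_\gamma$ for the second. Let $H:=\ell^2(\Gamma)$, with unit vectors $e_\gamma$, and let $E:=X\times H$. Then $E^*=X^*\times H$ has cardinality at most $\kappa$. For $(\xi,u)\in E^{**}=X^{**}\times H$, define
$$\Psi(u):=\sum_\gamma u_\gamma|u_\gamma|\,x_\gamma\in X,\qquad\varphi(\xi,u):=\|\xi-\Psi(u)\|+\|u\|^2 .$$

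**Lemma 9.** *The set $K:=\{x\in E:\varphi(x)\leqslant1\}$ is the unit ball of an equivalent norm on $E$, and $X_1\times\{0\}\subset K\subset X_1\times H_1$. Replacing any set of coordinates of $u$ by $0$ maps $K$ into itself. If $X_1^*$ has no exposed point, then neither has the dual ball $D$ of this norm.*

**Proof:** For $q\in X_1^*$, put
$$\psi_q(u):=\sum_\gamma\bigl(u_\gamma^2-u_\gamma|u_\gamma|\langle x_\gamma,q\rangle\bigr).$$
Each term is a nonnegative convex function of $u_\gamma$, and
$$\varphi(\xi,u)=\sup_{q\in X_1^*}\bigl[\langle q,\xi\rangle+\psi_q(u)\bigr].\tag{9.1}$$
Thus $\varphi$ is convex and weak\* lower semicontinuous on $E^{**}$. It is also even and norm-continuous, and $\varphi(0)=0$. The first two assertions now follow because $\|\Psi(u)\|\leqslant\|u\|^2$ and $\Psi$ is additive on disjointly supported vectors. Goldstine's theorem, applied for each fixed $u$, shows that the bidual ball is $\{z\in E^{**}:\varphi(z)\leqslant1\}$.

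Suppose that $X_1^*$ has no exposed point, but that $z=(\xi,u)$, of norm one, exposes $D$ at $(p,v)$. Put $\zeta:=\xi-\Psi(u)$, so that $\|\zeta\|+\|u\|^2=1$.

We check that $\zeta$ attains its norm on $X_1^*$. This is trivial if $\zeta=0$. Otherwise, $(p,v)$ attains its maximum over $(\Psi(u)+\|\zeta\|X_1^{**})\times\{u\}$ at $z$, and so $\langle p,\zeta\rangle=\|p\|\,\|\zeta\|$. Moreover $p\neq0$, because $(\Psi(u),u)$ is an interior point of the bidual ball.

Let $q$ be any point of $X_1^*$ at which $\zeta$ attains its norm. Then $\langle q,\xi\rangle+\psi_q(u)=1$. Define $h_q\in H$ by $(h_q)_\gamma:=2u_\gamma-2|u_\gamma|\langle x_\gamma,q\rangle$. This is a subgradient of $\psi_q$ at $u$, and $\langle u,h_q\rangle=2\psi_q(u)$. Hence $\langle u',h_q\rangle\leqslant\psi_q(u')+\psi_q(u)$ for all $u'\in H$. By (9.1),
$$\frac{(q,h_q)}{1+\psi_q(u)}\in D .$$
The value of $z$ at this point is $1$, so the point is $(p,v)$. The equation
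$$\langle u,v\rangle=\frac{2\psi_q(u)}{1+\psi_q(u)}$$
determines $\psi_q(u)$, and then $q=(1+\psi_q(u))p$ is determined. Thus $\zeta$ exposes a point of $X_1^*$, a contradiction. ∎

**Theorem 10.** *Let $\operatorname{dens}X^*\leqslant\kappa=\kappa^{\aleph_0}$, and suppose that $X_1^*$ has no exposed point. Then $X\times\ell^2(\kappa)$ has an equivalent norm with the Mazur intersection property whose dual ball has no exposed point. In this norm, $X\times\{0\}$ is isometric to $X$ and $1$-complemented.*

**Proof:** We keep the notation of Lemma 9. The sets $Q:=X_1^*\times\{0\}$ and $G:=\{0\}\times H_1$ lie in $D$. Let $G_n$ be the part of $G$ supported on level $n$. Let $F_n\subset E$ and $Y_n\subset E^*$ consist of the pairs whose $H$-component is supported on levels less than $n$. Put $\eta_n:=4^{-n}$ and $B_0:=D$.

We construct symmetric weak\*-compact convex sets $C_n\subset Y_{n+1}$, and put $B_n:=\operatorname{co}(B_{n-1}\cup C_n)$. We write $\|\ \|_n$ both for the norm on $E$ with dual ball $B_n$ and for its dual norm.

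Suppose that $B_{n-1}$ has been defined, and write $\eta:=\eta_n$. By Lemma 9, and since $C_1,\dots,C_{n-1}\subset Y_n$, the natural projection of $E$ onto $F_n$ does not increase $\|\ \|_{n-1}$. So, for each $f\in Y_n$ with $\|f\|_{n-1}=1$, we can choose $(\xi,u)\in F_n$ such that
$$\|(\xi,u)\|_{n-1}\leqslant1-\eta^6,\qquad\langle(\xi,u),f\rangle\geqslant1-2\eta^6 .$$
Let $\lambda:=(1-\|u\|^2)^{1/2}\geqslant\eta^3$, and let
$$\gamma(f):=\bigl(n,\ \lambda^{-2}(\xi-\Psi(u)),\ \iota\bigr)\in\Gamma,$$
using a different $\iota$ for each $f$. The vector $u':=u+\lambda e_{\gamma(f)}$ satisfies $\|u'\|=1$ and $\Psi(u')=\xi$. Hence $y_f:=(\xi,u')\in K$ and $g_f:=(0,u')\in G$. Since $y_f$ agrees with $(\xi,u)$ on $Y_n$, we have $\|y_f\|_{n-1}\leqslant1$. Define
$$v_f:=(1-\eta)f+(\eta-\eta^6)g_f+\eta^2(0,e_{\gamma(f)}),$$
$$C_n:=\overline{\operatorname{co}}^{\,w^*}\{\pm v_f:\ f\in Y_n,\ \|f\|_{n-1}=1\}+\eta^6Q .$$
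By these choices,
$$\langle y_f,v_f\rangle\geqslant1-3\eta^6+\eta^5>1,\qquad|\langle y_f,v_{f'}\rangle|\leqslant1-\eta^6\quad(f'\neq f).\tag{10.1}$$
Also
$$C_n\subset(1-\eta_n)B_{n-1}+\eta_nR_n,\quad\text{where }R_n:=(1-\eta_n^5)G+\eta_n^5Q+\eta_nG_n .\tag{10.2}$$
Note that $R_n\subset D+\eta_nG_n$ and $R_n\subset G+2\eta_nD$.

Let $B$ be the weak\* closure of $\bigcup_nB_n$. By (10.2) and induction,
$$\text{a weak*-closed convex set containing }B_n\text{ and all }R_m\ (m>n)\text{ contains }B.\tag{10.3}$$
In particular $D\subset B\subset2D$, so $B$ is the dual ball of an equivalent norm $\|\ \|$. Likewise $Q\subset B\subset X_1^*\times H$, which gives the last assertion of the theorem. By (10.2), $B_m\subset B_{m-1}+4\eta_mD$ for all $m$, and so
$$B_{n-1}\subset B\subset(1+6\eta_n)B_{n-1}.\tag{10.4}$$

We now verify the hypothesis of Lemma 3. Fix $n$ and $f$ as in the construction, and let
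$$W:=v_f+\eta_n^6Q,\qquad Z:=\{b\in2D:\langle y_f,b\rangle\leqslant1\}.$$
The set $Z$ contains $B_{n-1}$. It contains $R_m$ for $m>n$, since $y_f$ vanishes on $G_m$. By (10.1), it contains all the sets $\pm v_{f'}+\eta_n^6Q$ of stage $n$ other than $W$. Thus (10.3) gives $B\subset\operatorname{co}(W\cup Z)$.

By (10.1), $\beta:=\eta_n(\|y_f\|-1)>0$. If $b=(1-\tau)b_1+\tau b_2\in S(y_f,\beta)$, with $b_1\in W$, $b_2\in Z$ and $\tau\in[0,1]$, then $\tau<\eta_n$. Both $b-b_1$ and $b_1-f$ therefore lie in $4\eta_nD$. Hence
$$S(y_f,\beta)\subset f+8\eta_nB .$$
Now let $f_0\in\bigcup_nY_n$ with $\|f_0\|=1$. For large $n$ we may take $f:=f_0/\|f_0\|_{n-1}$, and these points converge to $f_0$ by (10.4). So every neighbourhood of $f_0$ contains a weak\* slice. Such $f_0$ are dense in the sphere, and Lemma 3 gives the Mazur intersection property.

Finally, suppose that $z=(\xi,u)\in E^{**}$, with $\|z\|=1$, exposes $B$ at $p$. Since $G\subset B$, we have $\|u\|\leqslant1$. If $\|u\|=1$ then $p=(0,u)\in D$. Otherwise choose $n$ with $\|u\|+\eta_n<1$. By (10.3),
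$$B\subset\operatorname{co}\bigl(B_n\cup(G+\eta_nD)\bigr),$$
and $z<1$ on $G+\eta_nD$. Hence $p\in B_n$. Being extreme, $p$ lies in $D\cup C_1\cup\dots\cup C_n$.

In every case, $p$ is an exposed point either of $D$ or of a copy of $X_1^*$ in $B$. This contradicts Lemma 9 or Lemma 2. ∎

**Corollary 11.** *There is a Banach space of density at most $\mathfrak c$ that has the Mazur intersection property and whose dual ball has no exposed point. Every Banach space is isometric to a $1$-complemented subspace of a space with these two properties.*

**Proof:** For the first assertion take $X:=X_0$ and $\kappa:=\mathfrak c$. For the second, given a space $V$, take $X:=V\oplus_1X_0$ and $\kappa$ large enough. Then $X_1^*$ is a union of copies of the dual ball of $X_0$, so it has no exposed point. ∎

## 6. More on property (S)

We first show that the density in Corollaries 8 and 11 cannot be lowered. The argument is a standard one.

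**Theorem 12.** *If $E_1^*$ is the norm-closed convex hull of its weak\* strongly exposed points, then $E$ has* (S). *The converse holds if $\operatorname{dens}E<\mathfrak c$.*

**Proof:** Under the first hypothesis, every slice contains a weak\* strongly exposed point. It then contains a relative norm neighbourhood of that point, and hence a weak\* slice.

Now let $E$ have (S), with $\operatorname{dens}E<\mathfrak c$. Choose a supporting functional at each point of a dense subset of the unit sphere of cardinality less than $\mathfrak c$. These functionals form a norming set, so $\operatorname{dens}E^*<\mathfrak c$ by (0.1).

Suppose that $E$ is not Asplund. By [9], there exist $\varepsilon>0$ and a nonempty weak\*-compact subset of $E^*$ all of whose nonempty relatively weak\*-open subsets have diameter greater than $\varepsilon$. Each such open set contains two others whose weak\* closures are at distance at least $\varepsilon$. Iteration and compactness give $\mathfrak c$ points at mutual distances at least $\varepsilon$, which is impossible.

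Thus $E$ is Asplund, and its norm is Fréchet differentiable on a dense set. The derivatives form a norming set, and they are weak\* strongly exposed by Šmulian's criterion. Now apply (0.1) to their convex hull. ∎

**Corollary 13.** *The least density of a space with* (S) *whose dual ball is not the norm-closed convex hull of its exposed points is $\mathfrak c$. The same is true with "preserved extreme" in place of "exposed".*

**Proof:** Combine Corollary 8 and Theorem 12. ∎

**Remark 14.** It is stated in [12, Remark 18] that the dual ball of $c$ is the norm-closed convex hull of its weak\* strongly exposed points. This should read "weak\*-closed". Those points are the coordinate functionals and their negatives, and their norm-closed convex hull omits the limit functional. So there is no conflict with Theorem 12.

We come to Question B. Spaces with no norming hyperplane are called *nicely smooth*; see [2] and [5].

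**Theorem 15.** *The following conditions on a Banach space $E$ are equivalent.*

(a) *$E$ has an equivalent norm that fails* (S) *and has no norming hyperplane.*

(b) *$E$ is not reflexive, and has an equivalent norm with no norming hyperplane.*

*If $E$ is not reflexive and has* (S)*, for example if $E=c_0$, then (a) holds with norms arbitrarily close to the given one.*

**Proof:** Reflexive spaces have (S), so (a) implies (b). For the converse, there is nothing to prove if the norm in (b) fails (S). It therefore suffices to prove the last assertion.

Let $0<\delta<1$ and $z_0\in E^{**}\setminus E$. As in the argument of Godefroy given for [12, (18.3)], the Krein–Šmulian theorem shows that $\Omega:=E_1^*\cap\ker z_0$ is not weak\*-closed. Its weak\* closure $C$ is symmetric, so $\sup\langle C,z_0\rangle>0$. Let $\|\ \|'$ be the norm with dual ball $B:=E_1^*+\delta C$. Then $\|\ \|\leqslant\|\ \|'\leqslant(1+\delta)\|\ \|$.

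The convex set $E_1^*+\delta\Omega$ is norming for $\|\ \|'$. It is not norm-dense in $B$, since the supremum of $z_0$ over it is $\|z_0\|<\sup\langle B,z_0\rangle$. Thus $\|\ \|'$ fails (S).

Let $z\in E^{**}$ with $\|z\|=1$. By (0.2) for the original norm, there is a weak\* slice $S(x,\beta)$ of $E_1^*$ on which $z>\delta$. Suppose that $b=b_1+\delta b_2$, with $b_1\in E_1^*$ and $b_2\in C$, and that $\langle x,b\rangle>\|x\|'-\beta$. Then $b_1\in S(x,\beta)$, and so $\langle b,z\rangle>0$. Hence
$$\sup\langle x,B\cap\ker z\rangle\leqslant\|x\|'-\beta,$$
and $B\cap\ker z$ is not norming. ∎

We leave open whether the space in Corollary 8 can be chosen to contain no isomorphic copy of $\ell^1$.
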